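\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\def\kl{\mathrm{kl}}
\def\Err{\mathrm{Err}}
\def\one{\mathbf{1}}
\def\D{\mathsf{D}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\hP{\widehat{P}}
\def\hV{\widehat{V}}
\def\hQ{\widehat{Q}}
\def\hr{\widehat{r}}
\def\hpi{\widehat{\pi}}
\def\sx{\mathsf{x}}
\def\sg{\mathsf{g}}
\def\sbad{\mathsf{b}}
\def\sy{\mathsf{y}}

\title{Sharp Uniform Convergence in Offline Policy Evaluation\\ at Every Radius}
\author{Claude}
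\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convergence in \emph{offline policy evaluation} (OPE) makes it possible to evaluate a policy on the data that were used to select it. For time-inhomogeneous tabular MDPs, Yin, Bai and Wang bounded the error of the model-based estimator by $\widetilde O(\sqrt{H^3/N})$ over all policies within $\rho\le\sqrt H/S$ of the empirical optimum, provided $N=\widetilde\Omega(H^2)$. Here $N=nd_m$ is the number of episodes times the smallest state-action occupancy. We determine the worst-case error of this estimator for every radius $\rho$ and every sample size, up to universal constants. At confidence $1-\delta$ it is
\[
\min\Bigg\{H,\ \sqrt{\frac{H^3\log A+H^2\log(S/\delta)}{N}}+\rho\cdot\min\bigg\{H,\ \sqrt{\frac{HS}{N}}+\frac{HS}{N}\bigg\}\Bigg\}.
\]
No estimator does better once $\rho$ is at least the value of this expression at $\rho=0$. For $N\ge HS$, the admissible radius grows from $\sqrt H/S$ to order $H/\sqrt S$. We also identify the factor by which a planner's optimization error is amplified in the true MDP. The analysis uses a time reversal of the logged episodes and needs no splitting or trimming of the data.
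\end{abstract}

\section{Introduction}

Offline policy evaluation estimates the value of a policy from episodes logged by another policy $\mu$. Often the policy of interest was itself computed from the log, by approximate planning in an estimated model. A guarantee for a fixed policy then does not apply, and one needs a bound that holds over a whole class of policies.

\citet{ybw} began the systematic study of such bounds for episodic Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. Their central result (their Theorem~3.7) concerns the class $\Pi_\rho$ of policies whose empirical value functions are within $\rho$ of the empirical optimum. Let $n$ be the number of episodes, $d_m$ the smallest state-action occupancy of $\mu$, $N=nd_m$ and $\iota=\log(HSA/\delta)$. The result states that with probability $1-\delta$,
\begin{equation}\label{eq:old}
\sup_{\pi\in\Pi_\rho}\|\hQ_1^\pi-Q_1^\pi\|_\infty\lesssim\sqrt{H^3\iota/N}
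\qquad\text{if }\rho\le\sqrt H/S\text{ and }N\gtrsim H^2\iota .
\end{equation}

\textbf{The motivation.} The radius $\rho$ is the optimization error that a planner may make while its output can still be evaluated reliably. In a large state space, \eqref{eq:old} allows very little. At $\rho=H$ the class contains all policies, and the known sample complexities grow by at least a factor of $S$. We ask how the error passes from one extreme to the other, and which of the restrictions in \eqref{eq:old} are necessary. The lower bound of \citet{ybw} does not answer this, because it is stated for the class of all deterministic policies.

\textbf{Our contribution.}
\begin{itemize}
\item We bound the error of the model-based estimator for all policies at once, in terms of each policy's own empirical suboptimality (Theorem~\ref{thm:local}). There is no condition on $\rho$ or $n$, and $H^3\iota$ is replaced by $H^3\log A+H^2\log(S/\delta)$.
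\item We prove that this bound is tight up to universal constants at every radius and sample size. It is also minimax over all estimators unless $\rho$ is below the statistical error (Theorem~\ref{thm:lower}).
\item We show that optimization error is amplified in the true MDP by a factor of order $1+H\min\{1,S/N\}$, and that this factor is attained (Theorem~\ref{thm:learn}).
\item The results hold for the estimator computed from the entire log. The proof of \eqref{eq:old} works with a data set trimmed to equal visit counts.
\end{itemize}

\textbf{Related work.} Three lines of work are closest to ours.

\textbf{1. Uniform convergence in RL:} For time-homogeneous MDPs, \citet{yw} proved an analogue of \eqref{eq:old} with radius $\sqrt{H/S}$. They also gave an $\Omega(H^2S/d_m\epsilon^2)$ lower bound for model-based estimators on the global class. Reward-free exploration has a similar extra factor of $S$ \citep{jin,menard}, and \citet{ridel} established its tight lower bound in the time-inhomogeneous case. These works anticipate the polynomial order of our rate at $\rho=H$. To our knowledge the dependence on $\rho$ has not been determined before.

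\textbf{2. Model-based planning:} With a generative model and discount $\gamma$, the bound of \citet{aky} multiplies the optimization error by $(1-\gamma)^{-1}$. \citet{lwcc} removed the sample size barrier, including for the exact empirical optimum of a finite-horizon MDP. \citet{zc} settled the discounted sample complexity up to constants, for optimization errors of at most $((1-\gamma)N)^{-1}$ with $N$ samples per pair. \citet{ksg} used the trajectory trees of \citet{kmn} to show that $O((H^3S\log A+H^2\log(1/\delta))/\epsilon^2)$ independent samples per state, action and step suffice for planning.

\textbf{3. Dependence in episodic data:} Transitions at one step determine the visit counts at the next, so the estimated kernels at different steps are dependent. \citet{lsccw} remove this dependence by splitting and subsampling the log. We keep the log intact and bound the effect of the dependence. Further borrowed techniques are credited in Section~\ref{sec:overview}.

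\section{Problem setup and method}

An MDP $M$ has state space $\cS$, action space $\mathcal A$ with $A\ge2$, and initial distribution $d_1$. At step $t\in[H]$, the pair $z=(s,a)$ produces a reward with mean $r_t(z)$ and a next state with law $P_t(\cdot|z)$. Let $\cS_t$ be the set of states that some policy reaches with positive probability at step $t$, and let $\cS_{H+1}$ consist of one terminal state. All functions and norms at step $t$ are restricted to $\cS_t$.

Policies are Markov and may be stochastic and non-stationary. Their value functions are $V_t^\pi$ and $Q_t^\pi$, and $v^\pi=\langle d_1,V_1^\pi\rangle$. We fix a deterministic optimal policy $\pi^\star$, with value $V_t^\star$. The data are $n$ independent episodes $(s_t^{(i)},a_t^{(i)},r_t^{(i)})_{t\le H}$ of a policy $\mu$, whose occupancies are $d_t(s)$ and $d_t(z)$. We write $P_tf(z)=\sum_{s'}P_t(s'|z)f(s')$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

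\subsection{Uniform convergence problems}

Hats refer to the empirical MDP of Section~\ref{sec:method}. Its optimal value is $\hV_t^\star$, and $\hpi^\star$ is a deterministic policy attaining it, with ties broken by a fixed rule. Define
\[
\Delta_t^\pi=\hV_t^\star-\hV_t^\pi\ge0,\qquad \rho(\pi)=\max_t\|\Delta_t^\pi\|_\infty,\qquad \Pi_\rho=\{\pi:\rho(\pi)\le\rho\}.
\]
Thus $\Pi_\rho$ is the \emph{local policy class} of \citet{ybw} with $\epsilon_{\rm opt}=\rho$, and $\Pi_H$ is the \emph{global policy class}. An estimator $\widetilde Q$ maps the data to a function $\widetilde Q_1^\pi$ for each $\pi$. Its uniform error is
\[
\Err_\rho(\widetilde Q)=\sup_{\pi\in\Pi_\rho}\|\widetilde Q_1^\pi-Q_1^\pi\|_\infty .
\]

\subsection{Assumptions}

We use the assumptions of \citet{ybw}, with the coverage of all actions made explicit.

\begin{assumption}[Bounded rewards]
All rewards lie in $[0,1]$.
\end{assumption}
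\begin{assumption}[Exploration]
$d_t(s,a)\ge d_m>0$ for all $t\in[H]$, $s\in\cS_t$ and $a\in\mathcal A$.
\end{assumption}

\subsection{Method: the empirical model}\label{sec:method}

Let $n_t(z)$ and $n_t(s)$ be the visit counts at step $t$. Let $\hr_t(z)$ and $\hP_t(\cdot|z)$ be the average reward and the empirical next-state distribution over all $n_t(z)$ visits. Both are zero if $n_t(z)=0$. The estimator, called OPEMA by \citet{ybw}, is
\[
\hQ_t^\pi=\hr_t+\hP_t\hV_{t+1}^\pi,\qquad \hV_t^\pi(s)=\sum_a\pi_t(a|s)\hQ_t^\pi(s,a),\qquad \hV_{H+1}^\pi=0 .
\]

\section{Main results for uniform OPE}

Throughout, $\delta\in(0,1)$, $N=nd_m$ and $L=H\log A+\log(S/\delta)$. The rate is expressed through
\[
\varepsilon_0=H\min\Big\{1,\sqrt{\tfrac LN}\Big\},\qquad
\kappa=\min\Big\{H,\sqrt{\tfrac{HS}N}+\tfrac{HS}N\Big\},\qquad
\cR(\rho)=\min\{H,\varepsilon_0+\kappa\rho\}.
\]
Let $\E_{h,z}^\pi$ be the expectation over a fresh trajectory $z_h=z,z_{h+1},\dots,z_H$ of $\pi$ in the true MDP, with the data held fixed. Our starting point is the decomposition used by \citet{ybw}.

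\begin{lemma}[Error decomposition]\label{lem:decomp}
For every data set, policy $\pi$, step $h$ and pair $z$,
\[
(\hQ_h^\pi-Q_h^\pi)(z)=\E_{h,z}^\pi\sum_{t=h}^H\Big[(\hr_t-r_t)+(\hP_t-P_t)\hV_{t+1}^\star-(\hP_t-P_t)\Delta_{t+1}^\pi\Big](z_t).
\]
\end{lemma}
\begin{proof}
Iterate $\hQ_t^\pi-Q_t^\pi=\hr_t-r_t+(\hP_t-P_t)\hV_{t+1}^\pi+P_t(\hV_{t+1}^\pi-V_{t+1}^\pi)$ and substitute $\hV^\pi=\hV^\star-\Delta^\pi$.
\end{proof}

The first two terms will contribute $\varepsilon_0$, and the third will add $\kappa\rho(\pi)$. The remaining proofs are in the appendix.

\subsection{Uniform OPE for the global policy class}

\begin{theorem}\label{thm:global}
For every $n\ge1$, with probability at least $1-\delta$,
\[
\sup_{\pi}\max\Big\{\|\hQ_1^\pi-Q_1^\pi\|_\infty,\ |\widehat v^\pi-v^\pi|\Big\}\le C\sqrt{\frac{H^3(S+\log A)+H^2\log(2/\delta)}{nd_m}},
\]
where $\widehat v^\pi=\langle\widehat d_1,\hV_1^\pi\rangle$ and $\widehat d_1$ is the empirical initial distribution.
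\end{theorem}

The leading term $H^3S$ carries no logarithm, and there is no higher-order term. The theorem is the endpoint $\rho=H$ of our main result.

\subsection{Uniform OPE for the local policy class}

\begin{theorem}\label{thm:local}
For every $n\ge1$, with probability at least $1-\delta$, all policies $\pi$ satisfy
\[
\max_{h\in[H]}\|\hQ_h^\pi-Q_h^\pi\|_\infty\le C\,\cR(\rho(\pi)).
\]
In particular, $\Err_\rho(\hQ)\le C\,\cR(\rho)$ for all $\rho\in[0,H]$ simultaneously.
\end{theorem}

The error stays of order $\varepsilon_0$ up to the critical radius $\rho_c=\varepsilon_0/\kappa$. For $N\ge L$ there are three regimes, shown here up to constants.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $N\le S$ & $S\le N\le HS$ & $N\ge HS$\\
\midrule
$\kappa$ & $H$ & $HS/N$ & $\sqrt{HS/N}$\\
$\rho_c$ & $\sqrt{L/N}$ & $\sqrt{LN}/S$ & $\sqrt{HL/S}$\\
\bottomrule
\end{tabular}
\end{center}
Since $H\log2\le L\le H\iota$, the conclusion of \eqref{eq:old} holds at every sample size for $\rho\le\sqrt{H/S}$. It holds for $\rho\le H/\sqrt S$ once $N\ge HS$. The critical radius is not monotone in the sample size when $S\gg L$: it is smallest at $N\asymp S$.

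\subsection{Information-theoretical lower bound}

Let $\mathcal M_{d_m}$ be the set of pairs $(\mu,M)$ with $d_t(s,a)\ge d_m$ for all $t\in[H]$, $s\in\cS$ and $a\in\mathcal A$. It is nonempty only if $d_m\le1/(SA)$. We say that $\widetilde Q$ \emph{incurs error $\epsilon$} if $\P_{\mu,M}(\Err_\rho(\widetilde Q)\ge\epsilon)>\delta$ for some $(\mu,M)\in\mathcal M_{d_m}$.

\begin{theorem}\label{thm:lower}
Let $H,S\ge5$, $A\ge4$, $d_m\le1/(2SA)$, $\delta\le1/16$, $n\ge1$ and $\rho\in[0,H]$.
\begin{enumerate}
\item OPEMA incurs error $c\,\cR(\rho)$.
\item If $\rho\ge\varepsilon_0$, every estimator incurs error $c\,\cR(\rho)$.
\item If $N\ge\log(16HSA)$, every estimator incurs error $c\min\{H,\kappa\rho\}$.
\end{enumerate}
\end{theorem}

\textbf{On optimality.} By part~1, Theorem~\ref{thm:local} can be improved only in its constant. By part~2, OPEMA is minimax on the whole range $\varepsilon_0\le\rho\le H$. The lower end of this range is, up to a constant, the radius at which $\Pi_\rho$ is guaranteed to contain $\pi^\star$ (Theorem~\ref{thm:learn}). Part~3 shows that the three regimes of $\kappa$ are intrinsic to the problem.

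\section{Main results for offline learning}

\begin{theorem}\label{thm:learn}
\leavevmode
\begin{enumerate}
\item For every $n\ge1$, with probability at least $1-\delta$, we have $\rho(\pi^\star)\le C\varepsilon_0$, and all policies $\pi$ satisfy
\[
\max_h\|V_h^\star-V_h^\pi\|_\infty\le C\varepsilon_0+(1+C\kappa)\rho(\pi).
\]
\item Under the conditions of Theorem~\ref{thm:lower}(3), there is $(\mu,M)\in\mathcal M_{d_m}$ on which, with probability greater than $1/16$, some $\pi\in\Pi_\rho$ has $\|V_1^\star-V_1^\pi\|_\infty\ge c\min\{H,(1+\kappa)\rho\}$.
\end{enumerate}
\end{theorem}

\textbf{Comparing to existing work.} The amplification factor is $1+\kappa\asymp1+H\min\{1,S/N\}$. A full factor of the horizon, the analogue of $(1-\gamma)^{-1}$ in \citet{aky}, is therefore unavoidable when $N\le S$. It disappears when $N\ge HS$. Table~\ref{tab} compares the evaluation and learning bounds.

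\begin{table}[ht]
\centering
\caption{Error bounds, omitting constants. Here $N=nd_m$, or the number of samples per state, action and step for a generative model.}\label{tab}
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}
\toprule
Result & Policies & Condition & Error\\
\midrule
\citet{ybw}, Theorem 3.3 & all & $N\gtrsim\iota$ & $\widetilde O(\sqrt{H^4S/N})$\\
\citet{ybw}, Theorem 3.5 & deterministic & $N\gtrsim\iota$ & $\widetilde O(\sqrt{H^3S/N}+H^3S^{1.5}A^{0.5}/N)$\\
\citet{ybw}, Theorem 3.7 & $\rho\le\sqrt H/S$ & $N\gtrsim H^2\iota$ & $\sqrt{H^3\iota/N}$\\
\citet{yw}, time-homogeneous & $\rho\le\sqrt{H/S}$ & $N\gtrsim H\iota$ & $\sqrt{H^2\iota/N}+H^{2.5}S^{0.5}\iota/N$\\
\citet{lwcc}, generative model, learning & $\hpi^\star$ only & none & $\sqrt{H^3\iota/N}$\\
Theorem~\ref{thm:local} & every $\rho$ & none & $\cR(\rho)$, tight\\
\bottomrule
\end{tabular}}
\end{table}

\section{Proof overview}\label{sec:overview}

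\textbf{The deficit is a value function.} In the empirical MDP, $\Delta^\pi$ is the value of $\pi$ for the nonnegative rewards $\hV_t^\star-\hQ_t^\star$, and it is bounded by $\rho(\pi)$. Its one-step variances therefore sum to about $\rho(\pi)^2$, where a stepwise bound would give $H\rho(\pi)^2$. We use a self-bounding form of the total variance argument \citep{azar,ren}. We combine it with a Bernstein inequality in relative entropy of the kind used by \citet{menard}.

\textbf{From policies to paths.} Convexity bounds a supremum over all policies by a weighted sum over fixed state-action paths, with total weight at most $2SA^H$. This is the source of $L$. The count $A^H$ is the one behind trajectory trees \citep{kmn}.

\textbf{Time reversal.} The function $\hV_{t+1}^\star$ is determined by the parts of the episodes from step $t+1$ onward. Given those parts, the pairs visited at step $t$ are independent draws from the reversed chain. The resulting conditional bias is a covariance between $\hV_{t+1}^\star$ and the relative fluctuation of the state counts. These fluctuations are correlated over time. We control their sum with a forward and a backward martingale, following the idea of \citet{lz}.

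\textbf{Lower bounds.} The term $H^3\log A$ comes from a chain of bandits adapted from \citet{ybw}. The term $\kappa\rho$ comes from distribution estimation in $\ell_1$, as in \citet{jin}, \citet{yw} and \citet{ridel}. The new step is to repeat the estimation problem in many blocks of time, using policies that deviate only after transitions absent from the log. Such a policy loses at most $\rho$ in the empirical MDP, but can lose a comparable amount in every block of the true MDP.

\section{Discussion}

\textbf{Uniform OPE that depends on $\pi$.} The bound of Theorem~\ref{thm:local} adapts to each policy through $\rho(\pi)$, which is computed by dynamic programming in the empirical MDP. This gives one policy-dependent bound of the kind that \citet{ybw} ask for. It is a worst-case bound over MDPs, so it does not settle their question about per-instance optimality.

\textbf{Very small radii.} For $\rho<\varepsilon_0$ we determine the error of OPEMA, but not the minimax error over all estimators. At $\rho=0$ the task is essentially to evaluate the selected policy $\hpi^\star$, and a correction for selection bias might reduce the term $H^3\log A$. We leave this open.

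\section{Conclusion}

The worst-case uniform error of model-based OPE over $\Pi_\rho$ is of order $\min\{H,\varepsilon_0+\kappa\rho\}$. This single rate covers exact planning, approximate planning and the global policy class. The corresponding question for time-homogeneous MDPs is not addressed here. There the data are pooled across steps, and our time reversal does not apply directly.

\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

\section{Technical lemmas}

\begin{lemma}[{\citealp[Theorem I.3]{agrawal}}]\label{lem:agrawal}
Let $\widehat p$ be the empirical distribution of $m$ independent draws from a distribution $p$ on $k$ points. Then $\E e^{x\KL(\widehat p\|p)}\le(1-x/m)^{-(k-1)}$ for $0\le x<m$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E X=0$ and $|X|\le1$, then $\E e^X\le\exp(\E X^2)$.
\item[(b)] For distributions $p,q$ on a finite set, $f$ with values in $[0,1]$ and $0<\lambda\le1$,
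\[
|(q-p)f|\le\lambda\Var_p(f)+\KL(q\|p)/\lambda .
\]
\item[(c)] Let $X$ be a finite sum of martingale differences, each at most $2$ in absolute value. Suppose the sum $W$ of their conditional variances satisfies $W\le1$. Then $\E e^{xX}\le\exp(4x^2\E W)$ for $|x|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $e^u\le1+u+u^2$ for $|u|\le1$. For (b), use the variational inequality $q\phi\le\KL(q\|p)+\log p(e^\phi)$ with $\phi=\pm\lambda(f-pf)$, and then (a). For (c), applying (a) conditionally gives $\E e^{2xX-4x^2W}\le1$. By Cauchy--Schwarz,
$\E e^{xX}\le(\E e^{4x^2W})^{1/2}\le(1+8x^2\E W)^{1/2}\le\exp(4x^2\E W)$.
\end{proof}

\section{Some preparations}\label{app:prep}

In Appendices~\ref{app:prep} and~\ref{app:reverse} we assume $N\ge C_0L$ for a sufficiently large universal constant $C_0$. Note that $e^L=SA^H/\delta\ge HSA/\delta$ and $L\ge H\log2$. Let
\[
G=\big\{\tfrac12nd_t(z)\le n_t(z)\le2nd_t(z)\text{ for all }t,z\big\}.
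\]
The multiplicative Chernoff bounds give $\P(G^c)\le2HSAe^{-N/8}\le\delta/6$.

\subsection{Reduction from policies to paths}

For a nonnegative array $\xi=(\xi_t(z))$, define
\[
\D(\xi)=\max_{h,z}\ \sup_\pi\ \E_{h,z}^\pi\sum_{t=h}^H\xi_t(z_t).
\]
This functional is subadditive and positively homogeneous. A \emph{path} is any nonrandom sequence $(z_t)_{t\le H}$ with $z_t\in\cS_t\times\mathcal A$.

\begin{lemma}\label{lem:path}
Let $\xi$ be a random nonnegative array and let $\Psi\ge0$ be convex and nondecreasing. Then
\[
\E[\one_G\Psi(\D(\xi))]\le2SA^H\max_{\text{paths}}\E\Big[\one_G\Psi\Big(\sum_{t=1}^H\xi_t(z_t)\Big)\Big].
\]
In particular, if $\E[\one_G\exp(\sum_t\xi_t(z_t))]\le e^B$ for every path, then
\[
\P\big(G,\ \D(\xi)>B+L+\log12\big)\le\delta/6 .
\]
\end{lemma}
\begin{proof}
By dynamic programming, $\D(\xi)=\max_{h,s}U_h(s)$, where $U_{H+1}=0$ and $U_t(s)=\max_a(\xi_t+P_tU_{t+1})(s,a)$. Bounding the maximum by a sum and applying Jensen's inequality gives, for $y\ge0$,
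\[
\Psi(y+U_t(s))\le\sum_a\sum_{s'}P_t(s'|s,a)\,\Psi\big(y+\xi_t(s,a)+U_{t+1}(s')\big).
\]
Iterating, $\Psi(U_h(s))$ is at most a weighted sum of terms $\Psi(\sum_{t\ge h}\xi_t(z_t))$. The weights are nonrandom and add up to $A^{H-h+1}$. Extending $z_h,\dots,z_H$ to a full path can only increase a term. Now sum over $h$ and $s$, and use $\sum_{j=1}^HA^j\le2A^H$. The last claim is Markov's inequality with $\Psi=\exp$.
\end{proof}

\begin{lemma}\label{lem:forward}
Let $\kl_t(z)=\KL(\hP_t(\cdot|z)\|P_t(\cdot|z))$, taken to be zero if $n_t(z)=0$. Each of the bounds
\[
\D\big((\hr-r)^2\big)\le CL/N,\qquad \D(\kl)\le C(HS+L)/N
\]
holds on $G$ outside an event of probability at most $\delta/6$.
\end{lemma}
\begin{proof}
Let $\mathcal F_t$ be generated by all episodes up to and including the state and action at step $t$. Given $\mathcal F_t$, the outcomes of the $n_t(z)$ visits to $z$ are i.i.d. Integrating Hoeffding's bound $\P(n_t(z)(\hr_t-r_t)^2(z)>x\mid\mathcal F_t)\le2e^{-2x}$, and using Lemma~\ref{lem:agrawal}, we get
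\[
\E\big[e^{n_t(z)(\hr_t-r_t)^2(z)}\mid\mathcal F_t\big]\le3,\qquad \E\big[e^{n_t(z)\kl_t(z)/2}\mid\mathcal F_t\big]\le2^S .
\]
Along a path these bounds multiply, by the tower property. On $G$ we have $n_t(z)\ge N/2$. Apply Lemma~\ref{lem:path} to $N(\hr-r)^2/2$ with $B=H\log3$, and to $N\kl/4$ with $B=HS\log2$.
\end{proof}

\subsection{A self-bounding inequality}

For functions $f_t:\cS_t\to[0,1]$, $t\le H+1$, write
\[
e_t(z)=|(\hP_t-P_t)f_{t+1}(z)|,\qquad \sigma_t^2(z)=\Var_{P_t(\cdot|z)}(f_{t+1}).
\]
The next lemma is deterministic, so $f$ and $\pi$ may depend on the data in any way.

\begin{lemma}\label{lem:self}
Suppose that
\begin{equation}\label{eq:super}
\sum_a\pi_t(a|s)\,\hP_tf_{t+1}(s,a)\le f_t(s)\qquad\text{for all }t,s.
\end{equation}
Suppose also that $e_t\le\lambda\sigma_t^2+\xi_t$ for all $t$, where $0<\lambda\le1/4$ and $\xi\ge0$. Then for all $h,z$,
\[
\E_{h,z}^\pi\sum_{t=h}^He_t(z_t)\le2\lambda+2\D(\xi).
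\]
\end{lemma}
\begin{proof}
Write $\E$ for $\E_{h,z}^\pi$ and $X$ for the left side. Put $u_t=1-f_t(s_t)\in[0,1]$. For $t>h$, condition \eqref{eq:super} gives $\E[u_{t+1}|s_t]\ge u_t-\E[e_t(z_t)|s_t]$. Since $y^2\ge u^2+2u(y-u)$, it follows that $(\E[u_{t+1}|s_t])^2\ge u_t^2-2\E[e_t(z_t)|s_t]$. Hence
\[
\E\sigma_t^2(z_t)\le\E\,\Var(u_{t+1}|s_t)\le\E u_{t+1}^2-\E u_t^2+2\E e_t(z_t).
\]
For $t=h$ we have $\sigma_h^2(z)\le\E u_{h+1}^2$. Summing gives $\E\sum_{t\ge h}\sigma_t^2(z_t)\le1+2X$. Therefore $X\le\lambda(1+2X)+\D(\xi)$, and the claim follows from $2\lambda\le1/2$.
\end{proof}

\section{Concentration by time reversal}\label{app:reverse}

Let $\cB_t$ be generated by the parts of all episodes from the state at step $t$ onward. By the Markov property, the pairs $z_t^{(i)}=(s_t^{(i)},a_t^{(i)})$ are independent given $\cB_{t+1}$, with
\begin{equation}\label{eq:reverse}
\P\big(z_t^{(i)}=z\mid\cB_{t+1}\big)=\frac{d_t(z)\,P_t(s_{t+1}^{(i)}|z)}{d_{t+1}(s_{t+1}^{(i)})}.
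\end{equation}
Define the relative counts and their one-step variances by
\[
w_t(s)=\frac{n_t(s)}{nd_t(s)},\qquad \Gamma_t(z)=\Var_{P_t(\cdot|z)}(w_{t+1}).
\]
On $G$ we have $1/2\le w_t\le2$, and so $\Gamma_t\le1$. We also use $d_{t+1}(s)\ge d_m$ for all $s\in\cS_{t+1}$.

\subsection{Bounding the fluctuation of the counts}

\begin{lemma}\label{lem:counts}
$\P(G,\ \D(\Gamma)>CL/N)\le\delta/6$.
\end{lemma}
\begin{proof}
Fix a path $(z_t)$ and put $p_t=P_t(\cdot|z_t)$. Let $\mathbb H$ be the subspace of $\bigoplus_{t\le H}L^2(p_t)$ consisting of those $\phi=(\phi_t)$ with $p_t\phi_t=0$ for every $t$. We extend such functions by zero outside the support of $p_t$. Let $Y_i$ be the orthogonal projection onto $\mathbb H$ of
\[
\Big(d_m\,\one\{\,\cdot=s_{t+1}^{(i)}\}\big/d_{t+1}(\cdot)\Big)_{t\le H}.
\]
The $Y_i$ are i.i.d. Their sum is $N$ times the projection of $(w_{t+1})_t$, so
\begin{equation}\label{eq:norm}
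\Xi:=N\sum_t\Gamma_t(z_t)=\frac1N\Big\|\sum_{i=1}^nY_i\Big\|^2 .
\end{equation}
Projections do not increase norms. Hence on $G$,
\begin{equation}\label{eq:diag}
\sum_i\|Y_i\|^2\le\sum_t\sum_sn_{t+1}(s)\frac{d_m^2\,p_t(s)}{d_{t+1}(s)^2}\le2NH .
\end{equation}

\emph{Step 1: one episode.} We claim that
\begin{equation}\label{eq:weak}
\E e^{\langle\phi,Y_1\rangle}\le\exp(36d_m\|\phi\|^2)\qquad\text{for }\phi\in\mathbb H\text{ with }\|\phi\|\le1/12.
\end{equation}
Denote the states and pairs of the episode by $s_t$ and $Z_t$. For $\phi\in\mathbb H$,
\[
\langle\phi,Y_1\rangle=\sum_t\frac{d_m}{d_{t+1}(s_{t+1})}\,p_t(s_{t+1})\,\phi_t(s_{t+1}).
\]
Take $\|\phi\|=1$. Write $\phi=\psi+\chi$, where $\psi_t$ and $\chi_t$ are obtained by centering $\phi_t\one\{|\phi_t|\le1\}$ and $\phi_t\one\{|\phi_t|>1\}$ under $p_t$. Then
\[
|\psi_t|\le2,\qquad\sum_tp_t(\psi_t^2)\le1,\qquad\sum_tp_t(|\chi_t|)\le2\sum_tp_t(\phi_t^2)=2 .
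\]
The variable $\langle\chi,Y_1\rangle$ has mean zero, absolute value at most $2$, and mean absolute value at most $2d_m$. By Lemma~\ref{lem:mgf}(a), $\E e^{x\langle\chi,Y_1\rangle}\le e^{4x^2d_m}$ for $|x|\le1/2$.

To treat $\psi$, define
\[
F_t=\frac{d_m}{d_t(z_t)}\one\{Z_t=z_t\}\psi_t(s_{t+1}),\qquad F_t'=F_t-\E[F_t\mid\cB_{t+1}].
\]
By \eqref{eq:reverse}, $\langle\psi,Y_1\rangle=\sum_tF_t-\sum_tF_t'$. The $F_t$ are martingale differences in forward time. The $F_t'$ are martingale differences in reversed time. Both are at most $2$ in absolute value, because $F_t'$ is obtained from $F_t$ by centering the indicator. The two sums of conditional variances are at most
\[
\sum_t\frac{d_m^2\,\one\{Z_t=z_t\}}{d_t(z_t)^2}\,p_t(\psi_t^2)
\qquad\text{and}\qquad
\sum_t\frac{d_m^2\,p_t(s_{t+1})\,\psi_t(s_{t+1})^2}{d_t(z_t)\,d_{t+1}(s_{t+1})}.
\]
Each of these is at most $1$ and has expectation at most $d_m$. By Lemma~\ref{lem:mgf}(c), both martingales have moment generating function at most $e^{4x^2d_m}$ for $|x|\le1/4$. H\"older's inequality with three factors gives $\E e^{x\langle\phi,Y_1\rangle}\le e^{36x^2d_m}$ for $|x|\le1/12$. This is \eqref{eq:weak}.

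\emph{Step 2: one path.} Let $4H\le x\le N$ and $R^2=Nx$. Put $\Sigma_j=\sum_{i\le j}Y_i$, let $T$ be the first $j$ with $\|\Sigma_j\|>R$, and set
\[
X=\sum_{i\le\min\{T,n\}}\langle\Sigma_{i-1},Y_i\rangle .
\]
On $G\cap\{\Xi>x\}$ we have $T\le n$ by \eqref{eq:norm}. Expanding the square and using \eqref{eq:diag} gives $R^2<\|\Sigma_T\|^2\le2NH+2X$. Thus $X\ge R^2/4$.

Take $y=1/(288N)$, so that $yR\le1/12$. Since $\|\Sigma_{i-1}\|\le R$ for $i\le T$, applying \eqref{eq:weak} conditionally to each episode gives $\E e^{yX}\le\exp(36Ny^2R^2)$. By Markov's inequality,
\[
\P(G,\ \Xi>x)\le\exp\big(-yR^2/4+36Ny^2R^2\big)=e^{-x/2304}.
\]

\emph{Step 3: all policies.} On $G$ we have $\Xi\le NH\le N^2$. So for $4H\le x\le N/2$,
\[
\E[\one_G(\Xi-x)_+]\le\int_x^Ne^{-u/2304}\,du+N^2e^{-N/2304}\le Ce^{-x/2304}.
\]
Apply Lemma~\ref{lem:path} with $\Psi(u)=(u-x)_+$, and then Markov's inequality, to get
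\[
\P\big(G,\ \D(N\Gamma)>x+1\big)\le2C\delta\,e^{L-x/2304}.
\]
Choose $x=C_1L$, with $C_1$ large enough that $x\ge4H$ and the right side is at most $\delta/6$. This choice is allowed when $C_0\ge2C_1$.
\end{proof}

\subsection{Bounding the error on functions of the future data}

\begin{lemma}\label{lem:backward}
Let $f_t:\cS_t\to[0,1]$ be $\cB_t$-measurable for each $t$. On $G\cap\{\D(\Gamma)\le CL/N\}$, outside an event of probability at most $\delta/6$, every policy $\pi$ satisfying \eqref{eq:super} has
\[
\E_{h,z}^\pi\sum_{t=h}^He_t(z_t)\le C'\sqrt{L/N}\qquad\text{for all }h,z.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\sqrt{L/N}$, which is at most $1/24$ for large $C_0$. Fix $t$ and $z$. Put $p=P_t(\cdot|z)$, $\bar f=f_{t+1}-pf_{t+1}$ and
\[
\Lambda=\frac1{nd_t(z)}\sum_{i=1}^n\one\{z_t^{(i)}=z\}\,\bar f(s_{t+1}^{(i)}).
\]
On $G$ we have $e_t(z)\le2|\Lambda|$. Since $\bar f$ is $\cB_{t+1}$-measurable, \eqref{eq:reverse} gives $\E[\Lambda|\cB_{t+1}]=p(w_{t+1}\bar f)$. This is the covariance of $w_{t+1}$ and $f_{t+1}$ under $p$. Hence
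\[
|\E[\Lambda|\cB_{t+1}]|\le\sigma_t(z)\sqrt{\Gamma_t(z)}\le\alpha\sigma_t^2(z)+\frac{\Gamma_t(z)}{4\alpha}.
\]

Let $\zeta=\Lambda-\E[\Lambda|\cB_{t+1}]$. Given $\cB_{t+1}$, it is a sum of independent centered terms, each at most $1/N$ in absolute value. Its conditional variance is at most $p(w_{t+1}\bar f^2)/N$. On the $\cB_{t+1}$-measurable event $G_{t+1}=\{\max_sw_{t+1}(s)\le2\}$, Lemma~\ref{lem:mgf}(a) therefore gives
\[
\E[e^{\pm\alpha N\zeta}\mid\cB_{t+1}]\le\exp\big(2\alpha^2N\sigma_t^2(z)\big).
\]
Define $\xi_t(z)=\alpha N\big(|\zeta|-2\alpha\sigma_t^2(z)\big)_+\one_{G_{t+1}}$. This variable is $\cB_t$-measurable and satisfies $\E[e^{\xi_t(z)}|\cB_{t+1}]\le3$. Conditioning successively on $\cB_2,\cB_3,\dots$ gives $\E\exp(\sum_t\xi_t(z_t))\le3^H$ for every path. By Lemma~\ref{lem:path}, $\D(\xi)\le CL$ on $G$ outside an event of probability at most $\delta/6$.

Since $G\subseteq G_{t+1}$, on $G$ we have shown that
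\[
e_t\le6\alpha\sigma_t^2+\frac{2\xi_t}{\alpha N}+\frac{\Gamma_t}{2\alpha}.
\]
On the stated events, the functional $\D$ of the sum of the last two arrays is at most $C\alpha$. Lemma~\ref{lem:self} with $\lambda=6\alpha$ completes the proof.
\end{proof}

\section{Proofs of the upper bounds}

All true and empirical values lie in $[0,H]$. If $N<C_0L$, then $\varepsilon_0\ge H/\sqrt{C_0}$, so Theorems~\ref{thm:local} and~\ref{thm:learn}(1) hold trivially. Assume $N\ge C_0L$.

The functions $\hV_t^\star/H$ and $\hV_t^{\pi^\star}/H$ are $\cB_t$-measurable. We work on the intersection of six events: $G$, the two events of Lemma~\ref{lem:forward}, the event of Lemma~\ref{lem:counts}, and the events of Lemma~\ref{lem:backward} for these two sequences. The intersection has probability at least $1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $\pi$, $h$ and $z$. We bound the three terms of Lemma~\ref{lem:decomp} in absolute value.

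By Cauchy--Schwarz and Lemma~\ref{lem:forward}, the reward term is at most $C\sqrt{HL/N}\le C\varepsilon_0$.

Rewards are nonnegative, so $\hV_t^\star(s)\ge\hP_t\hV_{t+1}^\star(s,a)$ for every $a$. Thus $f=\hV^\star/H$ satisfies \eqref{eq:super} for every policy. By Lemma~\ref{lem:backward}, the second term is at most $C\varepsilon_0$.

The third term vanishes if $\rho(\pi)=0$. Otherwise $f=\Delta^\pi/\rho(\pi)$ takes values in $[0,1]$. It satisfies \eqref{eq:super} because
\[
\Delta_t^\pi(s)\ge\sum_a\pi_t(a|s)(\hQ_t^\star-\hQ_t^\pi)(s,a)=\sum_a\pi_t(a|s)\,\hP_t\Delta_{t+1}^\pi(s,a).
\]
Let $D=C(HS+L)/N$ be the bound on $\D(\kl)$, and let $\lambda=\min\{1/4,\sqrt D\}$. Lemma~\ref{lem:mgf}(b) gives $e_t\le\lambda\sigma_t^2+\kl_t/\lambda$. By Lemma~\ref{lem:self},
\[
\E_{h,z}^\pi\sum_{t\ge h}e_t(z_t)\le2\lambda+2D/\lambda\le4\sqrt D+8D .
\]
The same sum is at most $H$, since $e_t\le1$. Using $L\le N$ and $\rho(\pi)\le H$, the third term is at most
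\[
\rho(\pi)\min\{H,4\sqrt D+8D\}\le C\rho(\pi)\big(\kappa+\sqrt{L/N}\big)\le C\big(\kappa\rho(\pi)+\varepsilon_0\big).
\]
Add the three bounds, and note that the error never exceeds $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(1)]
The sequence $\hV^{\pi^\star}/H$ satisfies \eqref{eq:super} for $\pi^\star$. For this policy, merge the last two terms of Lemma~\ref{lem:decomp} into $(\hP_t-P_t)\hV_{t+1}^{\pi^\star}$. Lemmas~\ref{lem:forward} and~\ref{lem:backward} then give $\|\hV_h^{\pi^\star}-V_h^\star\|_\infty\le C\varepsilon_0$ for all $h$. Both claims follow from Theorem~\ref{thm:local} and the inequalities
\begin{align*}
V_h^\star-V_h^\pi&\le(V_h^\star-\hV_h^{\pi^\star})+\Delta_h^\pi+(\hV_h^\pi-V_h^\pi),\\
\Delta_h^{\pi^\star}&\le(\hV_h^{\hpi^\star}-V_h^{\hpi^\star})+(V_h^\star-\hV_h^{\pi^\star}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
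The claim is trivial if $N\le HS$. Otherwise $\kappa\le2\sqrt{HS/N}$, and Theorem~\ref{thm:local} with failure probability $\delta/2$ gives the bound for $Q_1^\pi$. Moreover,
\[
|\widehat v^\pi-v^\pi|\le\|\hQ_1^\pi-Q_1^\pi\|_\infty+H\|\widehat d_1-d_1\|_1 .
\]
By Lemma~\ref{lem:agrawal} and Pinsker's inequality, $\|\widehat d_1-d_1\|_1\le C\sqrt{(S+\log(2/\delta))/n}$ with probability at least $1-\delta/2$. Finally, $n\ge N$.
\end{proof}

\section{Proofs of the lower bounds}

The conditions of Theorem~\ref{thm:lower} are in force. Within each family below, the logging policy, the initial distribution and the deterministic rewards are the same for all instances. The laws of the data under two instances therefore satisfy
\begin{equation}\label{eq:chain}
\KL(\P\|\P')=n\sum_{t,z}d_t(z)\,\KL\big(P_t(\cdot|z)\|P_t'(\cdot|z)\big).
\end{equation}
We also use $\KL(\mathrm{Ber}(\frac12+\tau)\|\mathrm{Ber}(\frac12))\le4\tau^2$, the bound $(1-1/K)^K\ge1/4$ for $K\ge2$, and the implication
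\begin{equation}\label{eq:rev}
\Phi\in[0,1],\quad\E\Phi\ge1/4\quad\Longrightarrow\quad\P(\Phi\ge1/8)\ge1/7 .
\end{equation}

\subsection{The term $H^2\log(S/\delta)$}

\begin{lemma}\label{lem:lb1}
Every estimator incurs error $cH\min\{1,\sqrt{\log(S/\delta)/N}\}$.
\end{lemma}
\begin{proof}
Let $\cS=[S]$ and choose two states $\sg$ and $\sbad$. The reward is $1$ at $\sg$ and $0$ elsewhere, and $d_1$ is uniform. At step~1, action~1 moves state $s$ to $\sg$ with probability $p_s$ and to $\sbad$ otherwise. All other transitions are self-loops.

Set $\mu_1(1|s)=Sd_m$, split the remaining probability equally, and let $\mu$ be uniform at later steps. Then $d_1(s,1)=d_m$, and every state keeps mass at least $1/(2S)$. So the instance is in $\mathcal M_{d_m}$.

Let $\tau=\frac14\min\{1,\sqrt{\log(S/\delta)/N}\}$. Instance $j\in\{0,\dots,S\}$ has $p_s=\frac12+\tau\one\{s=j\}$. In each instance $Q_1^\pi$ does not depend on $\pi$. These $S+1$ functions are $(H-1)\tau$ apart in sup norm. Let $E_j$ be the event that $\widetilde Q_1^{\hpi^\star}$ is at distance less than $(H-1)\tau/2$ from the $j$th function. The events $E_j$ are disjoint.

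Suppose that $\widetilde Q$ does not incur error $(H-1)\tau/2$. Since $\hpi^\star\in\Pi_\rho$, we have $\P_j(E_j)\ge1-\delta$ for all $j$. Hence some $j\ge1$ has $\P_0(E_j)\le\delta/S$. By \eqref{eq:chain} and data processing,
\[
\tfrac14\log(S/\delta)\ge4N\tau^2\ge\KL(\P_j\|\P_0)\ge(1-\delta)\log(S/\delta)-\log2 .
\]
This is false for $\delta\le1/16$.
\end{proof}

\subsection{The term $H^3\log A$}

\begin{lemma}\label{lem:lb2}
OPEMA incurs error $c\varepsilon_0$. If $\rho\ge\varepsilon_0$, so does every estimator.
\end{lemma}
\begin{proof}
Let $C_*$ be a large universal constant. By Lemma~\ref{lem:lb1} we may assume that both $N$ and $H\log A$ exceed $C_*\log(S/\delta)$. Set
\[
K=\min\{\lfloor H/2\rfloor,\lfloor N\rfloor\}\ge2,\qquad\tau=\tfrac18\min\big\{1,\sqrt{K\log A/N}\big\}.
\]
Since $K\log A\ge\min\{H\log A/3,N/2\}$, we have $H\tau\ge c\varepsilon_0$ and $N\tau^2\ge C_*/192$.

\emph{The instances.} They are indexed by $a^\star\in\mathcal A^K$ and have three special states $\sx,\sg,\sbad$. At a step $t\le K$, action $a$ at $\sx$ stays at $\sx$ with probability $1-1/K$. It moves to $\sg$ with probability $(\frac12+\tau\one\{a=a_t^\star\})/K$, and otherwise to $\sbad$. All other transitions are self-loops. The reward is $1$ at $\sg$ at steps $t>K$, and $0$ otherwise.

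Let $\mu$ be uniform. Let $d_1(\sx)=4Ad_m$, with the remaining mass spread equally over the other states. Then $d_t(\sx,a)\in[d_m,4d_m]$. All other occupancies are at least $d_m$ because $(S+3)Ad_m\le1$.

\emph{Learning is hard.} Let $\widetilde\pi$ be any deterministic policy computed from the data, and draw $a^\star$ uniformly. Fix $t$ and condition on the other coordinates of $a^\star$. By \eqref{eq:chain}, each of the $A$ remaining laws has divergence at most $16N\tau^2/K\le\frac14\log A$ from the law in which no action is favored at step $t$. Fano's inequality gives
\[
\P(\widetilde\pi_t(\sx)=a_t^\star)\le\frac{\frac14\log A+\log2}{\log A}\le\frac34 .
\]
A wrong action at step $t$ costs $(H-K)(1-1/K)^{t-1}\tau/K\ge H\tau/(8K)$, and these costs add. Apply \eqref{eq:rev} to the fraction of wrong actions. For some $a^\star$ we obtain
\begin{equation}\label{eq:hard}
\P\big(V_1^\star(\sx)-V_1^{\widetilde\pi}(\sx)\ge H\tau/64\big)\ge1/7 .
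\end{equation}

\emph{Arbitrary estimators.} Let $C\ge1$ be the constant of Theorem~\ref{thm:learn}(1), and divide all rewards by $C$. This divides all true and empirical values by $C$. For $\rho\ge\varepsilon_0$, we now have $\pi^\star\in\Pi_\rho$ with probability at least $15/16$.

Let $\widetilde\pi$ maximize $\widetilde Q_1^\pi(\sx,\pi_1(\sx))$ over the deterministic members of $\Pi_\rho$. When $\pi^\star\in\Pi_\rho$, we have $V_1^\star(\sx)-V_1^{\widetilde\pi}(\sx)\le2\Err_\rho(\widetilde Q)$. By \eqref{eq:hard}, on some instance $\Err_\rho(\widetilde Q)\ge H\tau/(128C)$ with probability at least $1/7-1/16>\delta$.

\emph{OPEMA.} Return to the unscaled rewards, and take the instance given by \eqref{eq:hard} for $\widetilde\pi=\hpi^\star$. Let $u_t$ be the probability that $\pi^\star$ reaches $\sg$ from $\sx$ at step $t$. Thus $u_{K+1}=0$ and $V_1^\star(\sx)=(H-K)u_1$. Put
\[
\widehat p_t=\hP_t(\sg|\sx,a_t^\star),\qquad\widehat q_t=\hP_t(\sx|\sx,a_t^\star),\qquad\widehat u=\sum_{t\le K}\widehat p_t\prod_{j<t}\widehat q_j .
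\]
If $\widehat p_t>0$, some episode stays at $\sg$ from step $t+1$ onward, so $\hV_{t+1}^\star(\sg)=H-K$. Backward induction gives $\hV_1^\star(\sx)\ge(H-K)\widehat u$. By telescoping,
\[
\widehat u-u_1=\sum_{t\le K}\Big(\prod_{j<t}\widehat q_j\Big)\big(\widehat p_t+\widehat q_tu_{t+1}-u_t\big).
\]
Given $\mathcal F_t$ and a positive count $n_t(\sx,a_t^\star)$, the last factor is an average of that many centered i.i.d.\ variables. Each has variance at most $1/K$: before centering, it lies in $[0,1]$ and equals $u_{t+1}$ with probability at least $1-1/K$.

Multiply the $t$th summand by $\one\{n_t(\sx,a_t^\star)\ge N/2\}$. The result is a sum of martingale differences with second moment at most $2/N$. All the indicators equal one except with probability at most $Ke^{-N/8}$. Hence, for large $C_*$,
\[
\P\big(|\widehat u-u_1|>\tau/128\big)\le\frac{2\cdot128^2}{N\tau^2}+Ne^{-N/8}\le\frac1{16}.
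\]
Together with \eqref{eq:hard}, this gives $\hV_1^{\hpi^\star}(\sx)-V_1^{\hpi^\star}(\sx)\ge H\tau/128$ with probability at least $1/7-1/16>\delta$. The left side is at most $\Err_\rho(\hQ)$ for every $\rho\ge0$.
\end{proof}

\subsection{The term $\kappa\rho$}

\begin{proof}[Proof of Theorems~\ref{thm:lower}(3) and~\ref{thm:learn}(2)]
Let $m=\lfloor(S-3)/2\rfloor\ge S/6$ and $\overline K=\lfloor(H-1)/2\rfloor\ge\max\{2,H/3\}$. We distinguish two cases.
\begin{itemize}
\item In the \emph{dense} case, $2N/m>\overline K$, and we set $K=\overline K$.
\item In the \emph{sparse} case, $2N/m\le\overline K$, and we set $K=\max\{2,\lceil2N/m\rceil\}\le\overline K$.
\end{itemize}
Put
\[
k=\Big\lfloor\frac H{2K+1}\Big\rfloor,\qquad\beta=\min\{1,\rho/K\},\qquad\tau=\tfrac14\min\big\{1,\sqrt{mK/N}\big\}.
\]
Note that $k=1$ in the dense case and $\tau=1/4$ in the sparse case.

\emph{The instances.} Divide the first $k(2K+1)$ steps into $k$ blocks of length $2K+1$. Call the first $K$ steps of a block \emph{early} and the last $K$ steps \emph{late}. Let $I$ be the set of pairs $(t,j)$ with $t$ early and $j\in[m]$, so that $|I|=kKm$. The instances are indexed by $\theta\in\{\pm1\}^I$.

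The states are $\sx,\sg,\sbad$, the states $\sy_{j,+}$ and $\sy_{j,-}$ for $j\in[m]$, and at most one spare state. The initial distribution is uniform. The transitions are as follows.
\begin{itemize}
\item Actions $3,\dots,A$ always lead to a uniformly random state.
\item At the last step of a block, actions 1 and 2 lead to $\sx$ from every state.
\item At an early step $t$, the pair $(\sx,1)$ stays at $\sx$ with probability $1-1/K$ and moves to $\sy_{j,\pm}$ with probability $(1\pm\tau\theta_{t,j})/(2mK)$.
\item Except at the last step of a block, action~1 leads from $\sy_{j,\pm}$ to $\sg$, and action~2 leads from $\sy_{j,\pm}$ to $\sbad$.
\item All remaining transitions are self-loops.
\end{itemize}
The reward is $0$ for the pair $(\sbad,2)$ at late steps, and $\beta$ in all other cases.

The logging policy is uniform except at $\sx$. There we set $\mu_t(1|\sx)=d_m/d_t(\sx)$ and split the remaining probability equally. By induction, $d_t(s)\ge1/(2S)$ for all $t$ and $s$. Indeed, this bound gives $\mu_t(1|\sx)\le1/A$, so actions $3,\dots,A$ have total probability at least $1/2$ at every state. Hence the instance is in $\mathcal M_{d_m}$, and $d_t(\sx,1)=d_m$. Merging the states $\sy_{j,\pm}$ gives a chain that does not involve $\theta$. So $d_t(\sx)$, and therefore $\mu$, is the same for all $\theta$.

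\emph{The policies.} In the dense case let $J=I$. In the sparse case let $J$ be the set of $(t,j)\in I$ for which the data contain no transition from $(\sx,1)$ to $\sy_{j,+}$ or $\sy_{j,-}$ at step $t$.

For $\nu\in\{\pm1\}^J$, let $\pi^\nu$ play action~2 at $\sbad$. For each $(t,j)\in J$, it also plays action~2 at $\sy_{j,\nu_{t,j}}$ at step $t+1$. It plays action~1 everywhere else. Started at $\sx$, this policy begins every block at $\sx$. It loses $\beta K$ in a block if it reaches $\sbad$ in that block, and nothing otherwise. Therefore
\begin{equation}\label{eq:linear}
Q_1^{\pi^\nu}(\sx,1)=q(\nu,\theta):=\beta H-\sum_{i\in J}\omega_i(1+\tau\nu_i\theta_i).
\end{equation}
Here $\omega_{t,j}=\beta(1-1/K)^{u-1}/(2m)\ge\beta/(8m)$, where $t$ is the $u$th step of its block.

Let $E$ be the event that every state-action pair is visited at every step. Then $\P(E^c)\le HSAe^{-N}\le1/16$. We claim that on $E$ every $\pi^\nu$ lies in $\Pi_\rho$.

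On $E$, the empirical rewards are exact and the empirical kernels are probability distributions. Start $\pi^\nu$ in the empirical MDP from any state and step. It loses at most $\beta K$ in the current block. In the dense case there is no other block. In the sparse case every later block begins at $\sx$, and the transitions indexed by $J$ have empirical probability zero. So the policy never reaches $\sbad$ in a later block. Thus $\hV_t^{\pi^\nu}\ge\beta(H-t+1)-\beta K$. Since $\hV_t^\star\le\beta(H-t+1)$ and $\beta K\le\rho$, the claim follows.

\emph{Decoding.} Given an estimator $\widetilde Q$, let $\widetilde\theta$ minimize $\max_\nu|\widetilde Q_1^{\pi^\nu}(\sx,1)-q(\nu,\theta')|$ over $\theta'\in\{\pm1\}^I$. On $E$, the triangle inequality and \eqref{eq:linear} give
\begin{equation}\label{eq:decode}
\Err_\rho(\widetilde Q)\ge\tfrac12\max_\nu|q(\nu,\theta)-q(\nu,\widetilde\theta)|=\tau\sum_{i\in J}\omega_i\one\{\widetilde\theta_i\ne\theta_i\}.
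\end{equation}
Draw $\theta$ uniformly. We show that $\P(i\in J,\ \widetilde\theta_i\ne\theta_i)\ge1/4$ for each $i\in I$.

In the dense case, \eqref{eq:chain} shows that two instances differing only in $\theta_i$ have divergence
\[
\frac N{mK}\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3N\tau^2}{mK}\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. So the error probability is at least $1/4$.

In the sparse case, the expected number of logged transitions belonging to $i$ is $N/(mK)\le1/2$. So $\P(i\in J)\ge1/2$. The likelihood of a data set with $i\in J$ does not involve $\theta_i$. Given such a data set, $\theta_i$ is uniform, and the decoder errs with probability $1/2$.

Apply \eqref{eq:rev} to the fraction of $i\in I$ with $i\in J$ and $\widetilde\theta_i\ne\theta_i$. For some $\theta$, with probability at least $1/7-1/16>1/16$, the event $E$ holds and
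\begin{equation}\label{eq:mass}
\sum_{i\in J}\omega_i\one\{\widetilde\theta_i\ne\theta_i\}\ge\frac\beta{8m}\cdot\frac{kKm}8=\frac{k\min\{K,\rho\}}{64}.
\end{equation}

\emph{The rate.} In the dense case, $N>HS/36$, so $\kappa\le7\sqrt{HS/N}\le42$. Hence $\tau\ge c\kappa$ and $k\min\{K,\rho\}\ge\rho/3\ge c(1+\kappa)\rho$.

In the sparse case, $N\le HS$, $k\ge H/(5K)$ and $K\le2+12N/S$. Hence $H/K\ge cH\min\{1,S/N\}\ge c(1+\kappa)$, and $k\min\{K,\rho\}\ge\frac15\min\{H,\rho H/K\}$.

In both cases,
\[
k\min\{K,\rho\}\ge c\min\{H,(1+\kappa)\rho\},\qquad\tau k\min\{K,\rho\}\ge c\min\{H,\kappa\rho\}.
\]
The second inequality, together with \eqref{eq:decode} and \eqref{eq:mass}, proves Theorem~\ref{thm:lower}(3).

For Theorem~\ref{thm:learn}(2), run the argument with any estimator. Always playing action~1 gives $V_1^\star(\sx)=\beta H$. By \eqref{eq:linear}, $V_1^\star(\sx)-V_1^{\pi^\nu}(\sx)\ge\frac34\sum_{i\in J}\omega_i$. Now apply \eqref{eq:mass} and the first inequality.
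\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1) and (2)]
If $N<\log(16HSA)$, then $N\le L$, so $\cR(\rho)=\varepsilon_0=H$ and Lemma~\ref{lem:lb2} suffices. Otherwise, combine Lemma~\ref{lem:lb2} with part~3 and the inequality $\cR(\rho)\le2\max\{\varepsilon_0,\min\{H,\kappa\rho\}\}$.
\end{proof}

\end{document}
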